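# Training a Three-Node Sigmoid or Sine Classifier Is ∃ℝ-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum and Rivest proved that training a network of three threshold units is NP-complete, and asked what happens with logistic units. We determine the exact complexity. For every fixed $k\ge2$, deciding whether a network with $k$ hidden sigmoid, tanh or sine units and one output can classify a given sample is complete for the existential theory of the reals, $\exists\mathbb R$. For sigmoid and tanh the same holds for exact interpolation and least squares. The upper bound uses the polynomial reparametrization with which Huang and Li bound the capacity of sine networks on integer inputs. The classification lower bound holds for every o-minimal activation that is not piecewise affine, including softplus, SiLU and GELU, whereas rational piecewise-affine activations give a problem in NP. We also exhibit realizable samples on which every consistent sigmoid network of width $k$ needs weights with exponentially many bits.

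## 1 Introduction

The most basic computational question about a neural network is whether some choice of weights fits a given sample. For two hidden threshold units and one output unit it is NP-complete (Blum & Rivest, 1992). The corresponding question for the logistic sigmoid was raised in that paper and again by DasGupta et al. (1995). Several variants were later shown to be NP-hard (Šíma, 1996; 2002; Jones, 1997), but these results left open whether the problem belongs to NP.

Recent work locates ReLU training in the class $\exists\mathbb R$, which lies between NP and PSPACE. Bertschinger et al. (2023) prove completeness for fully connected two-layer ReLU networks with two outputs and unbounded width. Their reduction relies on linear pieces, and they leave sigmoidal activations open. With a single output, the ReLU problem is in NP.

Our starting point is an idea from a statistical setting. Huang & Li (2025) bound the Natarajan dimension of two-layer sine networks by observing that, on integer inputs, the weights matter only modulo $2\pi$ and the output is a polynomial in their sines and cosines. Exponentials of the weights play the same role for sigmoids. They use these polynomials to count sign patterns. We use them to turn training into a problem of real algebraic geometry, and then show that the resulting problem is as hard as the general one:

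> *One hidden layer makes training algebraic, and two curved units already make it as hard as solving polynomial systems.*

Our contributions are as follows.

1. **Exact complexity of three-node networks.** Classification with any fixed number $k\ge2$ of hidden sigmoid, tanh or sine units is $\exists\mathbb R$-complete (Cor. 5.2). With one sigmoid unit it is linear programming.
2. **A dichotomy for activations.** Every o-minimal activation that is not piecewise affine gives an $\exists\mathbb R$-hard problem at width two (Thm. 5.1). Rational piecewise-affine activations stay in NP (Prop. 4.2). Hardness persists at every fixed depth (Cor. 5.3).
3. **Regression.** Single-output interpolation and least squares are $\exists\mathbb R$-complete for sigmoid and tanh at every fixed width $k\ge2$ (Thm. 6.1).
4. **An unconditional precision bound.** Some realizable samples of $O(D)$ bounded integer points force weights of $\Omega(2^D)$ bits (Thm. 5.4).

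## 2 Related work

**Small networks.** DasGupta et al. (1995) extend the Blum–Rivest theorem to saturated linear units. Šíma (1996) proves NP-hardness for three sigmoid nodes under a restriction on the output unit. Jones (1997) and Šíma (2002) treat error minimization. For general sigmoid architectures, Macintyre & Sontag (1993) obtain decidability conditionally on Schanuel's conjecture.

**Training and the existential theory of the reals.** Abrahamsen et al. (2021) prove $\exists\mathbb R$-completeness when the architecture is part of the input. Hankala et al. (2024) relate general sigmoid architectures to the existential theory of the real exponential field, and prove undecidability for general architectures with sine units. In these reductions, and in that of Bertschinger et al. (2023), the number of hidden units grows with the instance. Doron-Arad & Mossel (2026) study deep networks with polynomial activations in a bit model. A recent preprint (arXiv:2612.42320) concerns constant-size ReLU networks.

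**Polynomial reparametrization.** For sigmoids on integer inputs, the substitution $u=e^w$ goes back to Bartlett & Williamson (1996). Ivanov et al. (2019) use a similar substitution in verification. We follow the treatment of trigonometric and exponential activations in Huang & Li (2025), adding only repeated squaring. Their reduction of weights modulo $2\pi$ also enters our lower bound for sine.

**Hardness from curvature.** Abrahamsen et al. (2020) and Miltzow & Schmiermann (2021) extract multiplication from the Taylor expansion of a curved constraint at a doubly exponentially small scale. We borrow this idea. In their setting the curve is fixed in advance and exact addition is available. Here the trained network chooses the decision boundary, each variable is a vector, and every constraint is a strict inequality. Apps. C and D deal with these three differences.

## 3 Model setup

**Notation.** We write $|\cdot|$ for the Euclidean norm, $e_i$ for standard basis vectors, and $\mathbf 1$ for the all-ones vector. For $z=(z',z_k)\in\mathbb R^{k-1}\times\mathbb R$, put
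$$\varphi(z)=z_k-|z'|^2 .$$
A problem is in $\exists\mathbb R$ if it reduces to deciding whether a system of polynomial equations and inequalities with integer coefficients has a real solution. All reductions are deterministic, many-one and polynomial-time.

**Model.** A width-$k$ network with activation $\sigma$ is
$$N(x)=c+\sum_{j=1}^k v_j\,\sigma(w_j\cdot x+b_j),\qquad x\in\mathbb R^n .$$
All parameters are real and unrestricted. The matrix with rows $w_j$ is $W$.

**Training.** The input consists of the dimension $n$ and rational examples $(x_i,y_i)$ written in binary.

- $\mathrm{Classify}(\sigma,k)$: given labels $y_i\in\{\pm1\}$, is there a network with $y_iN(x_i)>0$ for all $i$?
- $\mathrm{Regress}(\sigma,k)$: given also a rational $\gamma\ge0$, is there a network with $\sum_i(N(x_i)-y_i)^2\le\gamma$?

Because $(c,v)$ can be rescaled, Classify is equivalent to asking for zero hinge loss. It is also equivalent to asking that a sigmoid output unit come within a fixed tolerance in $(0,\frac12)$ of labels in $\{0,1\}$. So $k=2$ is the three-node problem.

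**Definition 3.1 (Polynomializable activation).** An activation is *polynomializable* if it is one of the following:

- $P(e^t)/Q(e^t)$, where $P,Q$ have rational coefficients and $Q$ has no positive zero;
- a trigonometric polynomial with rational coefficients;
- a function that is semialgebraic over $\mathbb Q$.

**Definition 3.2 (Curved activation).** An activation is *curved* if it is definable in an o-minimal expansion of the real field and is not piecewise affine with finitely many pieces.

Sigmoid, tanh, softplus, SiLU, ELU and squared ReLU are curved (Wilkie, 1996), as are arctan and GELU (Speissegger, 1999). Sine is not o-minimal and needs a separate argument.

## 4 Upper bounds by polynomialization

The results of this section are proved in App. B.

**Theorem 4.1 (Membership).** If $\sigma$ is polynomializable, then $\mathrm{Classify}(\sigma,k)$ and $\mathrm{Regress}(\sigma,k)$ belong to $\exists\mathbb R$, even when $k$ is part of the input in unary.

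For comparison we record the piecewise-affine case, which follows from a standard argument (cf. Megiddo, 1988; Arora et al., 2018).

**Proposition 4.2 (Piecewise-affine activations).** If $\sigma$ has finitely many affine pieces with rational coefficients and breakpoints, then $\mathrm{Classify}(\sigma,k)$ is in NP.

## 5 Hardness of classification

App. A outlines the argument, and Apps. C and D give the proofs.

**Theorem 5.1 (Hardness at every width $k\ge2$).** Let $\sigma$ be curved or $\sigma=\sin$, and fix $k\ge2$. Then $\mathrm{Classify}(\sigma,k)$ is $\exists\mathbb R$-hard. This holds even for integer inputs whose $\ell_1$-norm is bounded by a constant depending only on $\sigma$ and $k$.

Combining Thms. 4.1 and 5.1 gives the main result.

**Corollary 5.2 (Completeness).** For sigmoid, tanh and sine, and every fixed $k\ge2$, $\mathrm{Classify}(\sigma,k)$ is $\exists\mathbb R$-complete. In particular, it belongs to NP if and only if $\mathrm{NP}=\exists\mathbb R$.

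The width is optimal for sigmoid and tanh, since one monotone unit computes only halfspaces and constants.

**Corollary 5.3 (Fixed deep architectures).** Let $\sigma$ be curved. Classification is $\exists\mathbb R$-hard for fully connected networks with any fixed sequence of hidden widths whose first entry is at least $2$.

**Theorem 5.4 (Exponential precision).** Let $\sigma$ be curved and fix $k\ge2$. For every $D\ge1$ there is a sample of $O(D)$ bounded integer points in dimension $O(D)$ that some width-$k$ network classifies correctly. Every such network with rational $W$ has an entry of $W$ of bit length $\Omega(2^D)$.

**Table 1.** Classification with one hidden layer of fixed width $k\ge2$. Bold entries are new.

| Activation | Complexity |
|---|---|
| Threshold, ReLU, saturated linear | in NP |
| Sigmoid, tanh, squared ReLU | **$\exists\mathbb R$-complete** |
| Sine | **$\exists\mathbb R$-complete** |
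| Softplus, SiLU, ELU, GELU, arctan | **$\exists\mathbb R$-hard** |

## 6 Hardness of regression

For the sigmoid, a strict inequality can be simulated by four interpolation conditions. App. E uses this to prove the following.

**Theorem 6.1 (Interpolation and least squares).** For sigmoid and tanh, and every fixed $k\ge2$, $\mathrm{Regress}(\sigma,k)$ is $\exists\mathbb R$-complete. Hardness holds with $\gamma=0$, integer inputs of bounded $\ell_1$-norm, and labels from a fixed finite set.

Since $\gamma=0$, hardness carries over to every loss that vanishes exactly when the prediction equals the label.

## 7 Conclusion

The reparametrization that bounds the capacity of shallow sine and sigmoid networks also gives the correct upper bound on the complexity of training them (Thm. 4.1, Cor. 5.2, Thm. 6.1). The matching lower bound comes from curvature, and two hidden units suffice (Thm. 5.1).

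Our instances have growing input dimension and bounded integer inputs; we do not treat Boolean inputs. We also leave open the hardness of sine regression, and membership in $\exists\mathbb R$ for the last row of Table 1.

## References

- M. Abrahamsen, A. Adamaszek, T. Miltzow. The art gallery problem is ∃ℝ-complete. *STOC*, 2018.
- M. Abrahamsen, L. Kleist, T. Miltzow. Training neural networks is ∃ℝ-complete. *NeurIPS*, 2021.
- M. Abrahamsen, T. Miltzow, N. Seiferth. Framework for ∃ℝ-completeness of two-dimensional packing problems. *FOCS*, 2020.
- R. Arora, A. Basu, P. Mianjy, A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.
- P. Bartlett, R. Williamson. The VC dimension and pseudodimension of two-layer neural networks with discrete inputs. *Neural Computation* 8, 1996.
- D. Bertschinger, C. Hertrich, P. Jungeblut, T. Miltzow, S. Weber. Training fully connected neural networks is ∃ℝ-complete. *NeurIPS*, 2023; *Theory of Computing* 22(6), 2026.
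- A. Blum, R. Rivest. Training a 3-node neural network is NP-complete. *Neural Networks* 5, 1992.
- B. DasGupta, H. Siegelmann, E. Sontag. On the complexity of training neural networks with continuous activation functions. *IEEE Trans. Neural Networks* 6, 1995.
- I. Doron-Arad, E. Mossel. Why ReLU? A bit-model dichotomy for deep network training. arXiv:2602.19017, 2026.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.
- T. Hankala, M. Hannula, J. Kontinen, J. Virtema. Complexity of neural network training and ETR: extensions with effectively continuous functions. *AAAI*, 2024.
- T. Huang, Z. Li. Provable benefits of sinusoidal activation for modular addition. arXiv:2511.23443, 2025.
- R. Ivanov, J. Weimer, R. Alur, G. Pappas, I. Lee. Verisig: verifying safety properties of hybrid systems with neural network controllers. *HSCC*, 2019.
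- G. Jeronimo, D. Perrucci, E. Tsigaridas. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM J. Optim.* 23, 2013.
- L. Jones. The computational intractability of training sigmoidal neural networks. *IEEE Trans. Inform. Theory* 43, 1997.
- A. Macintyre, E. Sontag. Finiteness results for sigmoidal "neural" networks. *STOC*, 1993.
- N. Megiddo. On the complexity of polyhedral separability. *Discrete Comput. Geom.* 3, 1988.
- T. Miltzow, R. Schmiermann. On classifying continuous constraint satisfaction problems. *FOCS*, 2021.
- J. Šíma. Back-propagation is not efficient. *Neural Networks* 9, 1996.
- J. Šíma. Training a single sigmoidal neuron is hard. *Neural Computation* 14, 2002.
- P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* 508, 1999.
- H. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* 5, 1992.
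- A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.
- Y. Yomdin, G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.
- *The complexity of exactly training constant-size ReLU networks.* arXiv:2612.42320.

## A Proof outlines

**Classification (Sec. 5).**

1. **Coordinates become vectors.** We reserve $k$ input coordinates as a copy of $\mathbb R^k$. A grid of examples forces every other coordinate to act as a short translation of this copy (Lem. D.2).
2. **A paraboloid is always available.** After an anisotropic zoom, $k$ curved units reproduce the sign of $\varphi$ on any finite set where $\varphi\neq0$. Yes-instances therefore only need to be checked against $\varphi$.
3. **No other boundary does better.** Among finitely many fixed points of the paraboloid, there is always one at which every nearby sheet of the decision boundary agrees approximately with the paraboloid to second order (Lem. C.3).
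4. **Tests along parabolas perform arithmetic.** They give approximate squaring (Lem. C.4). Iterating produces a doubly exponentially small scale, at which an approximate solution of a quadratic system implies an exact one.

**Regression (Sec. 6).** Finitely many examples fix the biases and the output layer. A level set is then strictly convex, and its two sides can be recognized by chords of nonzero length.

## B Proofs of the upper bounds

**Proof of Thm. 4.1.** Multiply all inputs by a common denominator and divide $W$ by it. The inputs become integers of polynomial bit length.

Suppose $\sigma(t)=P(e^t)/Q(e^t)$. The quantities $u_{ji}=e^{w_{ji}}$ and $u_{j0}=e^{b_j}$ range independently over the positive reals, and
$$e^{w_j\cdot x+b_j}=u_{j0}\prod_i u_{ji}^{x_i}.$$
Introduce variables for the inverses $u_{ji}^{-1}$. By repeated squaring, polynomially many quadratic equations then define a variable $E$ equal to this product. The equation $hQ(E)=P(E)$ defines the output $h$ of the unit. Both training conditions are polynomial inequalities in $c$, $v$ and these outputs.

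For a trigonometric polynomial, use $u_{ji}=\cos w_{ji}+\mathrm i\sin w_{ji}$, and likewise for the biases. Each is a pair of real variables ranging over the unit circle, and the same construction applies. A semialgebraic activation can be written into the formula directly. ∎

**Proof of Prop. 4.2.** Guess the sign of each $v_j$ and discard the units with $v_j=0$. For each example and remaining unit, guess the piece containing the preactivation. Multiply the inequalities describing that piece by $v_j$. All conditions become strict or weak linear inequalities in $c$, $v_j$, $v_jw_j$ and $v_jb_j$, and can be decided in polynomial time. ∎

## C Tame boundaries near a paraboloid

Fix an o-minimal expansion of the real field. A *definable family* is the family of fibers of one definable set. We use the following standard facts (van den Dries, 1998, Chs. 3, 4 and 7; van den Dries & Miller, 1996).

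- Definability is preserved by first-order constructions.
- Cell decomposition is uniform in families. Each fiber is split into boundedly many cells, which come from finitely many definable families. In particular, the members of a definable family meet any line in boundedly many intervals and points.
- The boundary of a definable set has empty interior. A definable function is $C^3$ outside a closed set of measure zero.
- The real field with restricted analytic functions, $\mathbb R_{\rm an}$, is o-minimal.

The first two lemmas are familiar in tame geometry (cf. Yomdin & Comte, 2004). We include their short proofs.

**Lemma C.1 (Large sets contain cubes).** Given a definable family of subsets of $[-4,4]^d$ and $\delta>0$, there is $\rho>0$ such that every member of volume at least $\delta$ contains a closed axis-parallel cube of side $\rho$.

*Proof.* For a member $E_0$, put $E_i=\{x:x+[0,\rho]e_i\subseteq E_{i-1}\}$ for $1\le i\le d$. These sets form definable families with $\rho$ as an additional parameter. They therefore meet each line in at most $r$ intervals, with $r$ independent of $\rho$. By Fubini, $\operatorname{vol}(E_{i-1}\setminus E_i)\le8^{d-1}r\rho$. Hence $E_d\ne\emptyset$ once $8^{d-1}dr\rho<\delta$. ∎

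**Lemma C.2 (Derivatives are mostly bounded).** Consider a definable family of functions from open subsets of $[-4,4]^d$ to $[-1,1]$, and let $\delta>0$. There is $C$ such that each function, outside a set of volume at most $\delta$, is $C^3$ with all derivatives of order at most three bounded by $C$.

*Proof.* On a line parallel to $e_i$, the set where $f$ is $C^3$ splits into boundedly many intervals on which $f$ is monotone. So the integral of $|\partial_if|$ along the line is uniformly bounded. By Fubini and Markov's inequality, $|\nabla f|<C'$ outside a set of volume $\delta/3$. Restrict to the open set where this holds, and apply the same argument to the functions $\partial_if/C'$. Repeat once more for the third derivatives. ∎

**Lemma C.3 (Good base points).** Let $\mathcal S$ be a definable family of subsets of $\mathbb R^k$, and let $U\subseteq[-4,4]^{k-1}$ be an open cube. There are a finite set $Y\subset U\cap\mathbb Q^{k-1}$, an integer $r\ge1$ and constants $C,\rho>0$ with the following property. For every $S\in\mathcal S$ there are $y\in Y$ and at most $r$ functions $g\in C^3(B(y,\rho))$ such that:

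1. every $z\in\partial S$ with $|z'-y|<\rho$ and $|\varphi(z)|<1$ satisfies $\varphi(z)=g(z')$ for one of these functions;
2. each function satisfies $|g|\le1$, $\ \|D^3g\|\le C$ and $\|Dg\|+\|D^2g\|\le C|g|^{1/2}$.

We then call the point $(y,|y|^2)$ *good* for $S$.

*Proof.* The set
$$\Sigma_S=\{(y,t)\in U\times(-1,1):(y,\,t+|y|^2)\in\partial S\}$$
has empty interior. Take a cell decomposition, uniform in $S$, that is compatible with $\Sigma_S$, with $U\times\mathbb R$ and with $\{t=0\}$. Let $r$ bound its number of cells.

Some open cell $V\subseteq U$ of the base has volume at least $\operatorname{vol}(U)/r$. Above $V$, the set $\Sigma_S$ is a union of at most $r$ graphs of continuous functions $g:V\to(-1,1)$. Each is identically zero or has constant sign. Write $g=\pm h^4$ with $h=|g|^{1/4}$.

Apply Lem. C.2 to the functions $h$. For a uniform constant, the definable set on which all of them are $C^3$ with derivatives up to order three below that constant has volume at least $\operatorname{vol}(U)/(2r)$. By Lem. C.1 it contains a cube of fixed size. It therefore contains a ball $B(y,\rho)$ of fixed radius centered on a fixed finite rational grid $Y$.

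On this ball, $D^3(h^4)$ is bounded. Every term of $D(h^4)$ and $D^2(h^4)$ contains the factor $h^2=|g|^{1/2}$. ∎

**Lemma C.4 (Parabola test).** In the setting of Lem. C.3 there are constants $C,R_0>0$ such that the following holds. Let $P$ be good for $S$, and put $\nu=\nabla\varphi(P)$. Let $\omega,\zeta,\tau\in\mathbb R^k$ satisfy $R:=|\omega|+|\zeta|+|\tau|\le R_0$, and suppose that
$$P+j\omega+j^2\zeta+\tau\in S,\qquad P+j\omega+j^2\zeta-\tau\notin S\qquad(j=0,\dots,2r).$$
Then
$$|\nu\cdot\omega|\le C\big(|\tau|+R^{1/2}(|\omega|+|\zeta|)\big),\tag{1}$$
$$\big|\nu\cdot\zeta-|\omega'|^2\big|\le C\big(|\tau|+R^{1/2}(|\omega|^2+|\zeta|)\big).\tag{2}$$

*Proof.* Put $z^{(j)}=P+j\omega+j^2\zeta$. Each segment $[z^{(j)}-\tau,z^{(j)}+\tau]$ meets $\partial S$. For small $R_0$, Lem. C.3(1) applies at these $2r+1$ intersection points. So three values of $j$ use the same function $g$.

The function $G(z)=\varphi(z)-g(z')$ has bounded derivatives up to order three near $P$. Hence $G(z^{(j)})=O(|\tau|)$ for these three values, and $|g(P')|=|G(P)|=O(R)$. Lem. C.3(2) now gives
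$$\nabla G(P)=\nu+O(R^{1/2}),\qquad D^2G(P)=D^2\varphi+O(R^{1/2}).\tag{3}$$

By Taylor's formula,
$$G(z^{(j)})=G(P)+j\,\nabla G(P)\cdot\omega+j^2\Big(\nabla G(P)\cdot\zeta+\tfrac12\omega^{\top}D^2G(P)\,\omega\Big)+O\big(R(|\omega|^2+|\zeta|)\big).$$
The displayed quadratic polynomial in $j$ is thus $O(|\tau|+R(|\omega|^2+|\zeta|))$ at three distinct integers in $[0,2r]$. By Lagrange interpolation, its coefficients obey the same bound. Substitute (3) and use $\frac12\omega^\top D^2\varphi\,\omega=-|\omega'|^2$. ∎

## D Proofs for classification

### D.1 A homogeneous source problem

A *simple system* has unknowns $\xi_1,\dots,\xi_\ell$ with $\ell\ge2$. Each of its equations has the form $\sum_ia_i\xi_i=0$ or $\sum_ia_i\xi_i^2=0$, with integers $a_i$ satisfying $\sum_i|a_i|\le10$. Its size $m$ is $\ell$ plus the number of equations.

**Lemma D.1.**

1. It is $\exists\mathbb R$-hard to decide whether a simple system has a nonzero real solution, even when every nonzero solution has $\xi_1\ne0$.
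2. If there is no nonzero solution, then the sum of the squares of the left sides is at least $2^{-2^{7m}}$ on the unit sphere.

*Proof.* (1) It is $\exists\mathbb R$-complete to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a solution with all variables in $[\frac12,2]$ (Abrahamsen et al., 2018). Add an unknown $\xi_1$. Replace $x=1$ by $x=\xi_1$, and replace $xy=1$ by
$$(x-y)^2+(2\xi_1)^2=(x+y)^2 .$$
For each original variable $x$, add an unknown $s_x$ and the equation
$$(4x-5\xi_1)^2+s_x^2=(3\xi_1)^2 .$$
Finally, name each parenthesized linear form by a new unknown. The result is a simple system. If $\xi_1=0$, all unknowns vanish. A solution with $\xi_1=1$ exists exactly when the original instance is solvable.

(2) We use the main theorem of Jeronimo et al. (2013), specialized to the sphere. Let $f\in\mathbb Z[\xi_1,\dots,\xi_\ell]$ have degree at most $4$ and coefficients bounded by $H\ge2\ell+2$. If its minimum on the unit sphere is positive, then that minimum is at least $(2^{4-\ell/2}H4^\ell)^{-\ell8^\ell}$. Here we can take $H=100m$, and the bound is at least $2^{-14m^28^m}\ge2^{-2^{7m}}$. ∎

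### D.2 Construction of the sample

Fix $\sigma$ and $k$ as in Thm. 5.1. All constants below depend only on $\sigma$ and $k$, and are built into the reduction.

**Admissible networks.** If $\sigma$ is curved, call every width-$k$ network *admissible*. If $\sigma=\sin$, call a width-$k$ network admissible when all entries of its weight matrix have absolute value at most $\Lambda=200k$.

For $d\in\{k,k+1\}$, the sets $\{z\in[-4,4]^d:H(z)>0\}$ with $H$ admissible form a definable family $\mathcal S_d$. For sine, this holds in $\mathbb R_{\rm an}$ because the biases may be taken in $[0,2\pi]$.

**Base points.** Choose open cubes $U_1,\dots,U_k$ around $0,e_1,\dots,e_{k-1}\in\mathbb R^{k-1}$. Make them so small that all their points satisfy $|y|^2<2$ and every choice of one point from each cube is affinely independent. Apply Lem. C.3 to $\mathcal S_k$ and each $U_a$, obtaining sets $Y_a$ and a common value of $r$.

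A *base* is a tuple $(P_1,\dots,P_k)$ with $P_a=(y_a,|y_a|^2)$ and $y_a\in Y_a$. There are finitely many bases. For each one, the normals $\nu_a=(-2y_a,1)$ form a basis of $\mathbb R^k$. Choose vectors $d_1,\dots,d_k$ with
$$\nu_a\cdot d_b=0\quad(a\ne b),\qquad|d_b'|=1 .$$
This normalization is possible because $k\ge2$ and $\nu_a\cdot e_k=1$. Note that $\nu_b\cdot d_b\ne0$.

**Inputs.** Let $L$ and $M$ be large integers, fixed in that order in App. D.4. We require $M$ to clear the denominators of all base points. The input has $k$ *anchor* coordinates and one further coordinate for each *symbol* introduced below. For $z\in M^{-1}\mathbb Z^k$ and a formal integer combination $\lambda=\sum_\omega n_\omega\omega$ of symbols, $[z+\lambda]$ denotes the integer input $(Mz,(n_\omega)_\omega)$.

**Frame examples.** For every symbol $\omega$ and every $(z,t)\in M^{-1}\mathbb Z^{k+1}\cap[-4,4]^{k+1}$ with $|\varphi(z)|\ge\frac12$, give $[z+Mt\,\omega]$ the label $\operatorname{sgn}\varphi(z)$.

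**Gadgets.** Fix a base. The test $T_a(\omega,\zeta,\tau)$ consists of the examples
$$[P_a+j\omega+j^2\zeta\pm\tau]\ \text{ with label }\pm1,\qquad j=0,\dots,2r .$$
We combine tests into three gadgets.

- $\mathrm{Small}(\beta,\tau)$ consists of $T_a(\beta,0,\tau)$ for all $a$.
- $\mathrm{Root}(\zeta,\tau)$ introduces new symbols $\omega^1,\dots,\omega^k$, called its *roots*. It consists of $T_a(\omega^b,\zeta,\tau)$ for all $a\ne b$.
- $\mathrm{Square}(\alpha,\beta)$ consists of $\mathrm{Root}(L\beta,\beta)$, together with $\mathrm{Small}(\omega^b,\alpha)$ for each of its roots.

**Encoding a simple system.** Put $D=7m+D_0$ for a large constant $D_0$. For *every* base, introduce fresh symbols $\alpha_0,\dots,\alpha_D,\zeta_1,\dots,\zeta_\ell,\tau$ and the following gadgets.

- **(G1)** $\mathrm{Square}(\alpha_t,\alpha_{t+1})$ for $0\le t<D$.
- **(G2)** $\mathrm{Root}(\zeta_i,\tau)$ for each $i$, with roots $\omega_i^b$, and $\mathrm{Small}(\omega_i^b,\alpha_D)$ for all $i,b$.
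- **(G3)** $\mathrm{Square}(\zeta_1,\tau)$.
- **(G4)** $\mathrm{Small}(\sum_ia_i\omega_i^b,\tau)$ for each linear equation and each $b$.
- **(G5)** $\mathrm{Small}(\sum_ia_i\zeta_i,\tau)$ for each quadratic equation.

Together with the frame examples, this gives $O(m)$ integer inputs of bounded $\ell_1$-norm in dimension $O(m)$.

### D.3 From a solution to a network

Suppose the system has a solution with $\xi_1\neq0$. We first assign a vector in $\mathbb R^k$ to each symbol so that every example $[z+\lambda]$ has label $\operatorname{sgn}\varphi(z+\lambda)$. Call a vector *upward* if it is a positive multiple of $e_k$. The identity $\varphi(P_a+h)=\nu_a\cdot h-|h'|^2$ gives three facts.

- If $\tau$ is upward, then $\mathrm{Small}(\beta,\tau)$ is satisfied for every sufficiently short $\beta$, including $\beta=0$.
- If $\tau$ is upward and $\xi\in\mathbb R$, then $\mathrm{Root}(\xi^2e_k,\tau)$ is satisfied with roots $\xi d_b$. Indeed, $\varphi(P_a+j\xi d_b+j^2\xi^2e_k)=0$ for $a\ne b$.
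- Consequently, if $\alpha$ is upward, then $\mathrm{Square}(\alpha,\beta)$ can be satisfied for every sufficiently short upward $\beta$.

Choose upward vectors $\alpha_0,\dots,\alpha_D$ successively to satisfy (G1). Put $\omega_i^b=\xi_id_b$ and $\zeta_i=\xi_i^2e_k$, after scaling the solution down so that the Small gadgets of (G2) hold. Since $\zeta_1$ is upward, a short upward $\tau$ satisfies (G3). The Root gadgets of (G2) then hold. So do (G4) and (G5), whose first arguments vanish. All these vectors can be taken as short as we like, so the frame examples are satisfied too.

It remains to replace $\varphi$ by a network. There is a point $t_0$ near which $\sigma$ is $C^3$, with $\sigma'(t_0)\ne0$ and $\sigma''(t_0)\ne0$. For sine this is clear. A curved activation is $C^3$ off a finite set and is not affine on one of the remaining intervals, so it also has such a point.

Let the columns of $E\in\mathbb R^{k\times(k-1)}$ be an orthonormal basis of $\mathbf 1^\perp$, and put
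$$s(z)=t_0\mathbf 1+\eta Ez'-\eta^2\frac{\sigma''(t_0)}{2k\,\sigma'(t_0)}\,z_k\mathbf 1 .$$
Taylor's formula gives, uniformly on bounded sets,
$$\sum_{j=1}^k\sigma(s_j(z))-k\sigma(t_0)=-\tfrac12\sigma''(t_0)\,\eta^2\varphi(z)+O(\eta^3).\tag{4}$$
The point $z+\lambda$ is a linear function of the input $[z+\lambda]$, and $\varphi$ is nonzero at all of the finitely many examples. For small $\eta$, the left side of (4), multiplied by $-\operatorname{sgn}\sigma''(t_0)$, is therefore a consistent width-$k$ network.

### D.4 From a network to a solution

Let $N$ be a consistent network. If $\sigma=\sin$, first reduce all entries of $W$ to $[-\pi,\pi)$, which does not change $N$ on integer inputs. Let $H(z)$ be the value of $N$ at $(Mz,0)$, for $z\in\mathbb R^k$.

**Lemma D.2 (Symbols act as short translations).** If $M$ is large enough, then $H$ is admissible. Moreover, each symbol can be assigned a vector in $\mathbb R^k$ of norm at most $1/M$ so that $N([z+\lambda])=H(z+\lambda)$ for all inputs $[z+\lambda]$.

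*Proof.* Let $A\in\mathbb R^{k\times k}$ consist of the anchor columns of $W$. Fix a symbol $\omega$ with column $W_\omega$. Consider the network $K(z,t)$ on $\mathbb R^{k+1}$ that has weight matrix $M[A\mid W_\omega]$ and the biases and output layer of $N$. On the grid $M^{-1}\mathbb Z^{k+1}$ it equals $N([z+Mt\,\omega])$.

Call $u=(u_z,u_t)\in\mathbb R^k\times\mathbb R$ *flat* if $|u_z|=1$, $|u_t|\le1$ and $(u_z)_k\le0$. Put $p=(e_k,0)$. Then $\varphi(e_k)=1$, and for flat $u$,
$$\varphi(e_k+3u_z)=1-3|(u_z)_k|-9|u_z'|^2\le-2 .$$
Also, $|\nabla\varphi|<7$ within distance $\frac1{20}$ of these points. The frame examples therefore make $K$ positive at all grid points of $B(p,\frac1{20})$ and negative at all grid points of $B(p+3u,\frac1{20})$.

*Claim.* Let $M$ be large and let $u$ be flat. No admissible network that is invariant under translation along $u$ is positive at all grid points of $B(p,\frac1{40})$ and negative at all grid points of $B(p+3u,\frac1{40})$.

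To see this, split $B(p,\frac1{40})$ into the part where the network is positive and the rest. One part has at least half the volume. By Lem. C.1 it contains a closed cube of side $1/M$, provided $M$ exceeds a constant independent of the network. The network is positive throughout this cube and its translate by $3u$, or nonpositive throughout both. Each cube contains a grid point, which proves the claim.

*The network $K$ is admissible.* Only sine needs an argument. Suppose that some unit has an entry $w$ in column $i$ of $[A\mid W_\omega]$ with $M|w|>\Lambda$. Put $h=\lceil\pi/(2|w|)\rceil$. Then $h|w|\in[\frac\pi2,\frac{3\pi}2]$, so $\cos(hw)\le0$. The operator
$$f\longmapsto f(\cdot+he_i/M)+f(\cdot-he_i/M)-2\cos(hw)\,f$$
has nonnegative coefficients and annihilates this unit. It multiplies each other unit, and the constant term, by a real scalar.

Apply one such operator for each offending unit, and set the weights of the annihilated units to zero. For $M\ge100k$, the total displacement is at most $k(\frac{\pi}{2\Lambda}+\frac1M)<\frac1{40}$. The result is an admissible network with the signs described in the claim, for every flat $u$. Its weight matrix has rank at most $k-1$, so its kernel contains a flat vector with $u_t=0$. This contradicts the claim. Thus $K$ is admissible, and so is $H=K(\cdot,0)$.

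*Conclusion.* By the claim, the kernel of $[A\mid W_\omega]$ contains no flat vector. So every nonzero kernel vector satisfies $|u_z|<|u_t|$. It follows that $A$ is invertible and $|A^{-1}W_\omega|<1$. Assign to $\omega$ the vector $(MA)^{-1}W_\omega$. ∎

**Proof of Thm. 5.1.** By Lem. D.1(1) and App. D.3, it remains to obtain a nonzero solution from $N$. Identify symbols with the vectors of Lem. D.2, and let $S\in\mathcal S_k$ be the positive set of $H$. Choose a base whose points are all good for $S$, and consider only its gadgets.

*What the gadgets enforce.* Every test has $R\le3\max(L,10)/M$. Once $L$ is fixed, a large $M$ makes $R$ as small as we need, and all test points then lie in $[-4,4]^k$. So Lem. C.4 applies. Since the $\nu_a$ form a basis, the terms $R^{1/2}|\beta|$ and $R^{1/2}|\zeta|$ arising from (1) and (2) can be absorbed into the left side. This gives a constant $C_0\ge1$, independent of $L$ and $M$, with
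$$\mathrm{Small}(\beta,\tau)\ \Rightarrow\ |\beta|\le C_0|\tau|,\qquad
\mathrm{Root}(\zeta,\tau)\ \Rightarrow\ |\zeta|\le C_0\big(|\tau|+\max_b|\omega^b|^2\big).\tag{5}$$
Fix $L\ge2C_0$. For a Square gadget, (5) gives $L|\beta|\le C_0|\beta|+C_0^3|\alpha|^2$. Hence
$$\mathrm{Square}(\alpha,\beta)\ \Rightarrow\ |\beta|\le C_0^2|\alpha|^2.\tag{6}$$
Now fix a sufficiently large $M\ge2C_0^3$.

*The scale is tiny.* We have $C_0^2|\alpha_0|\le\frac12$, so (G1) and (6) give
$$|\alpha_D|\le2^{-2^D}.\tag{7}$$
Put $\varepsilon=\max_{i,b}|\omega_i^b|$. By (G2), $\varepsilon\le C_02^{-2^D}$.

*The tolerance is smaller still.* By (G3), $|\tau|\le C_0^2|\zeta_1|^2\le|\zeta_1|/(2C_0)$. Inserting this into (5) gives $|\zeta_1|\le2C_0\varepsilon^2$. Therefore $|\tau|=O(\varepsilon^4)$, and $|\zeta_i|=O(\varepsilon^2)$ for all $i$. The points $P_a\pm\tau$ have opposite labels, so $\tau\ne0$. Hence $\varepsilon>0$.

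*An approximate solution.* Fix $b$ such that $\max_i|\omega_i^b|=\varepsilon$. The Root tests in (G2) have $R=O(\varepsilon)$. So (1) gives $\nu_a\cdot\omega_i^b=O(\varepsilon^{3/2})$ for all $a\ne b$. Expanding in the basis $d_1,\dots,d_k$, we obtain real numbers $\xi_i$ with
$$\omega_i^b=\xi_id_b+O(\varepsilon^{3/2}),\qquad\max_i|\xi_i|=\Theta(\varepsilon).$$
Fix any $a\neq b$. Then (2) gives
$$\nu_a\cdot\zeta_i=\xi_i^2+O(\varepsilon^{5/2}).$$

By (G4), every linear equation holds at $\xi$ with error $O(\varepsilon^{3/2})$. By (G5), every quadratic equation holds with error $O(\varepsilon^{5/2})$. At the unit vector $\xi/|\xi|$, each error is therefore $O(\varepsilon^{1/2})$, and the sum of squared errors is $O(m2^{-2^D})$. For a suitable constant $D_0$ this is less than $2^{-2^{7m}}$. By Lem. D.1(2), the system has a nonzero solution. ∎

### D.5 Depth and precision

**Proof of Cor. 5.3.** Let $k$ be the width of the first hidden layer, and call all networks of the given architecture admissible. For curved $\sigma$, App. D.4 uses only two properties: the positive sets form definable families, and the network depends on its input through $k$ linear forms. Both still hold.

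For the other direction, take the shallow network of App. D.3. Pass its value $f$ through one unit of each later layer by the map
$$f\mapsto\sigma'(t_0)\big(\sigma(t_0+\delta f)-\sigma(t_0)\big).$$
For small $\delta>0$ this preserves the signs on a finite sample. ∎

**Proof of Thm. 5.4.** For each base keep only the chain (G1), of length $D$, together with the frame examples of its symbols. App. D.3 shows that this sample is realizable.

For any consistent network, (7) holds at a good base. Also $\alpha_D\ne0$, because it is the third argument of a test. Suppose the entries of $W$ are rationals of bit length at most $B$. By Cramer's rule, the nonzero vector $\alpha_D=(MA)^{-1}W_{\alpha_D}$ has norm at least $2^{-O(B)}$, since $k$ and $M$ are constants. Hence $B=\Omega(2^D)$. ∎

## E Proof for regression

**Proof of Thm. 6.1.** Membership is Thm. 4.1. Let $\sigma(t)=e^t/(1+e^t)$. Since $\tanh t=2\sigma(2t)-1$, the two activations define the same function class, and it suffices to treat $\sigma$. Put
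$$\Psi(s)=\sum_{j=1}^k\sigma(s_j),\qquad\Gamma=\{s\in\mathbb R^k:\Psi(s)=\tfrac12\}.$$
The set $\{\Psi\le\frac12\}$ lies in $(-\infty,0)^k$, where $\Psi$ is strictly convex. The coordinates $\sigma(s_j)$ identify $\Gamma$ with an open simplex, so $\Gamma$ is connected. We say that $s\in\Gamma$ *tends to vertex $j$* if $s_j\to0$ and all other coordinates tend to $-\infty$.

Start from a sample $(x_i,y_i)$ constructed in App. D.2. If it is realizable, apply (4) with $\sigma(t_0)=\frac1{2k}$. This shows that it is realized by a network $\frac12-\Psi(Wx+b)$ whose preactivations on the sample are all negative.

*Construction.* Add new input coordinates with basis vectors $o,g,h$, and two further basis vectors $p_i,q_i$ for each example. Put $\tilde x_i=x_i+o$. Impose the following interpolation conditions.

- **(R1)** $N(tg)=\sum_{j=1}^k\sigma(tj\log2)$ and $N(th)=k\,\sigma(t\log2)$, for $t=0,\dots,4^k-1$.
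- **(R2)** $N(q_i)=\frac12$ and $N(q_i+p_i-h)=\frac13$.
- **(R3)** If $y_i=+1$, then $N(\tilde x_i+p_i)=N(\tilde x_i-p_i)=\frac12$.
- **(R4)** If $y_i=-1$, then $N(\tilde x_i+p_i)=N(\tilde x_i+2p_i)=\frac12$.

The labels are rational and come from a fixed finite set. The inputs are integer vectors of bounded $\ell_1$-norm.

*An interpolant gives a classifier.* In either equation of (R1), subtract the two sides and clear the denominators. The result is a real exponential sum in $t$ with at most $4^k$ terms. Unless it vanishes identically, it has at most $4^k-1$ real zeros. So both equations hold for all real $t$.

The constant function and the functions $\sigma(wt+b)$, for distinct pairs $(w,b)$ with $w>0$, are linearly independent (Sussmann, 1992). Using $\sigma(-s)=1-\sigma(s)$, arrange that all entries of $Wg$ are nonnegative. The first identity of (R1) contains $k$ distinct units, so it forces $c=0$, $v_j=1$ and $b_j=0$. Thus $N(x)=\Psi(Wx)$. Letting $t\to\infty$ in the second identity shows that all entries of $Wh$ are positive. Independence then gives $Wh=(\log2)\mathbf 1$.

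Fix $i$, and write $X=W\tilde x_i$, $Z=Wp_i$ and $Q=Wq_i$. We claim that $Z\ne0$. The positive numbers $\pi_j=\sigma(Q_j)$ sum to $\frac12$, so each is less than $\frac12$. If $Z=0$, then (R2) gives the contradiction
$$\tfrac13=\sum_j\sigma(Q_j-\log2)=\sum_j\frac{\pi_j}{2-\pi_j}<\tfrac23\sum_j\pi_j=\tfrac13 .$$

If $y_i=+1$, then $X$ is the midpoint of two distinct points of $\Gamma$, so $\Psi(X)<\frac12$. If $y_i=-1$, then $\Psi(X)>\frac12$. Otherwise strict convexity on the segment $[X,X+2Z]$ would give $\Psi(X+Z)<\frac12$, contrary to (R4). Hence $x\mapsto\frac12-\Psi(Wx+Wo)$ classifies the original sample correctly.

*A classifier gives an interpolant.* Take the special classifier $\frac12-\Psi(Wx+b)$ described above. Extend $W$ by
$$Wo=b,\qquad Wg=(\log2)(1,\dots,k),\qquad Wh=(\log2)\mathbf 1,$$
and let $N(x)=\Psi(Wx)$. Then (R1) holds. Fix $i$ and put $X=W\tilde x_i\in(-\infty,0)^k$. We use the intermediate value theorem on $\Gamma$ to choose $Z=Wp_i$ and $Q=Wq_i$.

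- *Case $y_i=+1$.* Some point $P=X+t\mathbf 1$ with $t>0$ lies in $\Gamma$, and there $\Psi(2X-P)<\frac12$. As $P$ tends to vertex $1$, the term $\sigma(2X_2-P_2)$ tends to $1$. So some $P\in\Gamma$ has $2X-P\in\Gamma$. Then $Z=P-X$ satisfies (R3).
- *Case $y_i=-1$.* Some point $P=X-t\mathbf 1$ with $t>0$ lies in $\Gamma$, and there $\Psi(2P-X)<\frac12$. As $P$ tends to vertex $1$, $\Psi(2P-X)\to\sigma(-X_1)>\frac12$. So some $P\in\Gamma$ has $2P-X\in\Gamma$. Then $Z=P-X$ satisfies (R4).

In both cases $Z\ne0$, because $X\notin\Gamma$. Moreover $Z$ is a positive multiple of a difference of two points of $\Gamma$. Since $\Psi$ is strictly increasing in each coordinate, $Z$ has both a positive and a negative coordinate.

As $Q\in\Gamma$ tends to vertex $j$,
$$\Psi\big(Q+Z-(\log2)\mathbf 1\big)\to\sigma(Z_j-\log2).$$
This limit exceeds $\frac13$ when $Z_j>0$ and is below $\frac13$ when $Z_j<0$. So some $Q\in\Gamma$ satisfies (R2).

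The interpolation instance is therefore solvable exactly when the classification instance is, and Thm. 5.1 gives $\exists\mathbb R$-hardness. ∎
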